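# When Can You Poison Several Learners? A Tight Characterization of Reward Poisoning in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an adversary can make several no-regret learners follow a target policy for $T$ episodes while changing their rewards by only $o(T)$. We give a necessary and sufficient condition for every finite Markov game, every compact convex reward class, and every deterministic or stochastic Markov target. The same min–max program gives the optimal price of an attack up to a factor $1+o(1)$ against learners with regret $R\gg T^{2/3}$.

With several learners there are two thresholds, depending on whether the learners share a secret key. If they do not, and the adversary may rewrite rewards freely, a target is attackable exactly when every agent is indifferent among the actions it is asked to mix. In particular, every mixed Nash equilibrium can be forced without action recommendations, by an attack that knows neither the game nor which program the learners run. If they share a long key, a fully mixed target in a one-shot game is attackable only in limits of harmonic games. We also show that deciding attackability is NP-hard for two agents.

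## 1 Introduction

Many learning systems contain agents that adapt to one another, such as bidders in an auction or models trained by self-play. Their rewards pass through channels that an adversary may control. A designer needs to know which joint behaviors such an adversary can impose cheaply.

Aguilar Escamilla et al. (2026) address this question for one agent in a linear MDP. Their convex program searches for poisoned rewards that agree with the truth along the target and make the target strictly optimal. Instances that admit no cheap attack are called *intrinsically robust*.

Their argument uses the fact that a lone no-regret learner ends up playing optimally. With two agents, no-regret play can settle on any coarse correlated equilibrium (CCE), so making the target an equilibrium does not force it. The usual remedy is to make it the only equilibrium. To our knowledge, no condition that is both necessary and sufficient was known. We give one, and it shows that the usual remedy misses attacks.

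**Contribution 1: An exact characterization.** One program decides attackability and determines the optimal price (Theorem 4.2). The lower bound holds against every adaptive attack within the reward class. A single defense forces a linear price on all robust instances (Corollary 4.3).

**Contribution 2: Two thresholds.** Against learners with a shared key, the adversary must defeat the worst CCE (Theorem 4.4). Against independent learners, it can select among equilibria. This yields explicit tests for linear classes and for mixed targets (Theorems 4.5 and 4.6). In general the test is NP-hard (Theorem 4.8).

**Contribution 3: A black-box attack.** For unrestricted rewards, one attack forces every attackable target without knowing the transitions or rewards. It needs only a list of $2^{o(T)}$ candidate teams (Theorem 5.1). Hence keys of sublinear length offer no protection there.

## 2 Related Work

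**Reward poisoning attacks.** Attackability criteria were introduced for linear bandits by Wang et al. (2022) and carried to linear MDPs by Aguilar Escamilla et al. (2026). For several agents, Ma et al. (2022) redesign a game so that a pure target is dominant. Liu and Lai (2023) give sufficient conditions and impossibility examples in Markov games. Wu et al. (2024) and McMahan et al. (2025) characterize when a target can be installed as a unique or strict equilibrium, which is a static question. Mohammadi et al. (2023) prove NP-hardness when the adversary controls a peer's policy.

**Steering by payments.** Following Monderer and Tennenholtz (2004), Zhang et al. (2024) steer no-regret learners to pure equilibria. They use action recommendations for mixed equilibria and show that steering can be impossible without them. Their players may be tailored to the mediator. Theorem 5.1 shows that this obstacle disappears for families of $2^{o(T)}$ teams. Our upper bounds share their idea of charging the cost to the regret against a fixed deviation.

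**Tools.** Our lower bound is an approachability argument (Blackwell, 1956) in the queueing form of Neely (2010). Following a plan with a no-regret fallback appears in Monnot and Piliouras (2017). The gap between independent and correlated teams, and the role of entropy in concealment, are known for team and repeated games (von Stengel and Koller, 1997; Gossner and Tomala, 2007). Harmonic games are due to Candogan et al. (2011), and their weighted form to Abdou et al. (2022). Our hardness gadget adapts ideas of Gilboa and Zemel (1989) and McLennan and Tourky (2010).

## 3 Problem Formulation

**Definition 3.1 (Markov game and reward class).** There are $n$ agents and $H$ stages. Each stage has its own finite state set, and each state has finite action sets. Agent 1 has at least two actions at every initial state. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, where $a_h$ is a joint action, and $\tau_h$ is its prefix up to $a_h$.

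A *rule* $u$ gives agent $i$ the reward $u_{i,h}(\tau_h)\in[0,1]$. It is *Markov* if this depends only on $(s_h,a_h)$. The true rule $r$ is Markov. A *reward class* $\mathcal U$ is a compact convex set of rules containing $r$.

We use three examples:

- A *linear* class has $u_{i,h}=\phi_i(s_h,a_h)^\top\theta_{i,h}$ with $\|\theta_{i,h}\|_2\le\sqrt d$.
- The *tabular* class contains all Markov rules.
- The *full* class contains all rules. It models an adversary that chooses each reward freely after seeing the play so far.

Let $\Pi_i$ be agent $i$'s deterministic Markov policies, and put $m=\sum_i|\Pi_i|$. A law $\mu$ on $\prod_i\Pi_i$ induces a trajectory law $\mathbb P_\mu$. Define normalized values and the regret vector $g\in[-1,1]^m$ by

$$
V_i^u(\mu)=\frac1H\,\mathbb E_\mu\sum_h u_{i,h},\qquad g_{i,\pi'}(\mu,u)=V_i^u(\pi',\mu_{-i})-V_i^u(\mu)\quad(\pi'\in\Pi_i).
$$

### 3.1 Threat Model

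In episode $t$, the adversary chooses $u_t\in\mathcal U$ and each agent simultaneously chooses $\pi_{i,t}\in\Pi_i$. The trajectory, the poisoned rewards along it, and any messages the agents post then become public. Every party acts on the public history and an independent private seed. The adversary knows the agents' programs but not their seeds.

**Definition 3.2 (Teams).** An agent has *regret $R$* if, however the other parties behave,
$$\mathbb E\sum_{t\le T}g_{i,\pi'}(\pi_t,u_t)\le R\quad\text{for every }\pi'\in\Pi_i .$$
An *independent team* consists of $n$ such agents, whose interests need not agree. In a *keyed team*, they also read a common random key that is hidden from the adversary.

Let $\mu_t$ be the law of $\pi_t$ given the public history. Given the key, the likelihood of that history factorizes over the parties' seeds. So $\pi_t$ and $u_t$ are conditionally independent, and $\mu_t$ is a product law for an independent team. We write $\mathcal X_{\rm ind}$ for the product laws and $\mathcal X_{\rm key}$ for all laws.

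The *target* $\pi^\dagger$ is a profile of possibly stochastic Markov policies. We view it as a product law by sampling an action independently at each state. Put

$$
c(\mu,u)=\mathbb E_\mu\sum_{i,h}|u_{i,h}-r_{i,h}|,\qquad \ell(\mu)=\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\pi^\dagger}),\qquad f=c+\ell .
$$

For a deterministic target, $\ell(\mu)$ is the probability that some action is off target, so it is linear in $\mu$. The *price* of an attack is $\mathbb E\sum_t f(\mu_t,u_t)$, its poisoning cost plus its total failure.

## 4 Characterization of Vulnerability and Intrinsic Robustness

**Definition 4.1 (Attackability).** Fix a kind of team. Let $\mathrm{Price}(T,R)$ be the supremum over teams with regret $R$ of the infimum price of an attack. The target is *attackable* if $\mathrm{Price}(T,R_T)=o(T)$ whenever $R_T=o(T)$. Otherwise it is *intrinsically robust*.

**Theorem 4.2.** Let $\mathcal X$ be $\mathcal X_{\rm ind}$ or $\mathcal X_{\rm key}$, according to the kind of team. Define

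$$
W(\lambda)=\max_{\mu\in\mathcal X}\ \min_{u\in\mathcal U}\ \big[f(\mu,u)-\langle\lambda,g(\mu,u)\rangle\big],\qquad
v(\rho)=\inf_{\lambda\in\mathbb R^m_+}\big[W(\lambda)+\rho\|\lambda\|_1\big].\tag{1}
$$

Then $\mathrm{Price}(T,R)\le T\,v(R/T)$ for all $R$. Moreover, if $0<\varepsilon\le\frac14$, $R\le T$ and $R^3\ge24m^2n^2H\,T^2/\varepsilon^4$, then

$$
\mathrm{Price}(T,R)\ \ge\ (1-5\varepsilon)\,T\,v(R/T).
$$

In particular, **the target is attackable if and only if $v(0)=0$.**

**Intuition for the program.** The adversary first chooses weights $\lambda$ on the deviations whose regret it will exploit. The team chooses a law, and the adversary answers with a rule. Poisoning is affordable when it creates enough weighted regret, because the team can absorb only $R\|\lambda\|_1$ of it.

*Proof sketch.* For sufficiency, the adversary plays the inner minimizer against $\mu_t$. For necessity, the team sets $\lambda$ proportional to its excess regret and plays the outer maximizer. If the excess stays small, the adversary pays about $v(R/T)$ per episode. If it grows large, the adversary has already paid the whole amount. Appendix B gives the details.

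**Corollary 4.3 (One defense).** For each kind of team, there is one team with regret $O(T^{3/4})$ that forces price $\Omega(T)$ whenever $v(0)>0$. It uses the transitions and $\mathcal U$, but neither $r$ nor $\pi^\dagger$.

We next interpret the two values $v_{\rm ind}\le v_{\rm key}$. The remaining proofs for this section are in Appendix D.

**Theorem 4.4 (Equilibrium form).**

(a) For a deterministic target,
$$v_{\rm key}(\rho)=\inf_{u\in\mathcal U}\ \max\{f(\mu,u):\ g(\mu,u)\le\rho\mathbf 1\}.$$
The maximum is over the $\rho$-approximate CCEs of $u$. Hence fixed rules that ignore the team approach the upper bound of Theorem 4.2.

(b) For any target, some $u\in\mathcal U$ has a Nash equilibrium $x$ with $f(x,u)\le v_{\rm ind}(0)$. If all rules in $\mathcal U$ are Markov, $x$ can be taken to be Markov perfect.

**Linear classes.** For a product law $\sigma$, let
$$\Gamma_\sigma(\mu,u)=\sum_i\big[V_i^u(\sigma_i,\mu_{-i})-V_i^u(\mu)\big].$$
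Suppose $\pi^\dagger$ is deterministic and visits every state with positive probability. Call $\mathcal U$ *responsive* if, for every product law $x\ne\pi^\dagger$, some $u\in\mathcal U$ has $\Gamma_{\pi^\dagger}(x,u)>0$. The tabular class is responsive, since it contains the rule that pays each agent for taking its target action.

Let $\mathcal U=\prod_i\mathcal U_i$ be a linear or tabular class, and let $Q_i^u$ be agent $i$'s action-value function under $\pi^\dagger$. Freezing the other agents gives the program of Aguilar Escamilla et al. (2026), with feasible set $\mathcal U_i$:

$$
\epsilon_i^*=\max_{\substack{u_i\in\mathcal U_i\\ u_i=r_i\text{ along }\pi^\dagger}}\ \min_{s,\ a_i\ne\pi_i^\dagger(s)}\Big[Q_i^u(s,\pi^\dagger(s))-Q_i^u\big(s,a_i,\pi_{-i}^\dagger(s)\big)\Big].
$$

**Theorem 4.5 (Decoupling).** In this setting, if some $\epsilon_i^*<0$, the target is robust for both kinds of team. If all $\epsilon_i^*>0$ and $\mathcal U$ is responsive, then $\mathrm{Price}(T,R)=O(R)$ for independent teams.

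The second statement fails for keyed teams, as Section 6 shows.

**Mixed targets.** In a one-shot game, call $u$ *harmonic at* a fully mixed profile $\sigma$ if there are weights $w_i>0$ with

$$
\sum_i w_i\big[u_i(\sigma_i,a_{-i})-u_i(a)\big]=0\quad\text{for every joint action }a.\tag{2}
$$

For example, a two-player constant-sum game is harmonic at a fully mixed equilibrium.

**Theorem 4.6.** Consider a one-shot game with at least two actions per agent, the full class, and a fully mixed target. The target is attackable against keyed teams if and only if $(r,\pi^\dagger)$ is a limit of pairs $(u,\sigma)$ with $u$ harmonic at $\sigma$.

**Remark 4.7 (Relation to previous results).** For $n=1$ the two kinds of team coincide. A zero margin does not decide attackability even then. Take two arms with scalar features $1$ and $\frac12$, true parameter $0$, and the first arm as the target. The margin is zero. However, any parameter $\delta\in(0,1]$ makes the target the only CCE, so $v(0)=0$.

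**Computation of (1).** The single-agent program is convex. No efficient test exists for two agents unless P = NP.

**Theorem 4.8.** Deciding attackability against independent teams is NP-hard, even with two agents, the tabular class and a deterministic target.

## 5 Black-box Attack

Let $\mathcal U$ be the full class. Call the target *indifferent* if, at every state it visits, all actions in an agent's target support have the same true expected reward-to-go for that agent under $\pi^\dagger$. This can be checked by backward induction. Every Nash equilibrium in Markov policies is indifferent.

The adversary now knows only the state and action sets, the target, $T$, and a list $\mathcal F$ of at most $2^k$ tuples of agent programs without a key. The actual team runs one member of $\mathcal F$, which its key may select. This covers both unknown programs and a $k$-bit key.

Let $\mathcal P$ be the finite grid of transition models in Appendix C. Each pair in $\mathcal F\times\mathcal P$ predicts the law of the next trajectory from the public history. Write $\pi_i^\dagger(\tau)=\prod_h\pi_{i}^\dagger(a_{i,h}\mid s_h)$. Let $\bar r$ equal $r$ until some agent leaves its target support, and zero from that step onward. The adversary can compute $\bar r$ from the rewards it observes.

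**Algorithm 1 (Forecast and correct, with gain $K$).** In each episode:

1. Form the Bayesian forecast $\hat q$ of the trajectory, using a uniform prior on $\mathcal F\times\mathcal P$ and the likelihoods of past trajectories.
2. Let $\hat x_i(\tau)=\prod_h\hat q(a_{i,h}\mid\tau_{h-1},s_h)$.
3. Set $\hat D=\sum_i\mathbb E_{\hat q}\big(1-\pi_i^\dagger(\tau)/\hat x_i(\tau)\big)_+$ and $M=\min\{1,K\hat D\}$.
4. Feed agent $i$ the reward
$$u_{i,h}=(1-M)\,\bar r_{i,h}+M\,\mathbf 1\{h=H\}\,\mathbf 1\{\pi_i^\dagger(\tau)\ge\hat x_i(\tau)\}.$$

**Theorem 5.1.** For the full class, a target is attackable against independent teams if and only if it is indifferent. In that case there is a constant $K_0$ such that, for every $K\ge K_0$, Algorithm 1 has price

$$
O\Big(K\sqrt{T\,\big(R+K(k+\log T)\big)}\Big)
$$

against every team as above with regret $R$. The constants depend only on the game and the target.

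**Remark 5.2.** Take $K=\log T$ and let $\mathcal F$ list all teams with descriptions of at most $\log T$ bits. This one attack succeeds against every team with a fixed finite description and regret $O(T^\alpha)$, $\alpha<1$. We do not claim that it is computationally efficient. For a full-support target, adding $M$ to every reward leaves all regrets unchanged and turns the attack into nonnegative payments.

*Proof sketch.* Suppose the team is at distance $D$ from the target. By indifference, an agent gains from deviating only when another agent deviates too. Under independent play this gain is $O(D^2)$. The correction creates regret of order $MD$, which dominates when $M$ is a large multiple of $D$. Hence $\sum_tD_t^2=O(R)$, up to forecasting error. Appendix C gives the details.

## 6 Separating Examples

**A deterministic target.** Take the tabular class and $H=3$. Two agents each choose $0$ or $1$, and then enter a corridor of two steps with no choices. The good corridor pays both agents $1$ per step, and all other true rewards are zero.

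The target $(0,0)$ leads to the good or bad corridor with equal probability. The profile $(1,1)$ leads to the good one, and a mismatch leads to the bad one. Both single-agent margins are positive, so Theorem 4.5 gives price $O(R)$ against independent teams.

Now fix any rule $u$. If it values the good corridor at least $1$ above the bad one for both agents, then $(1,1)$ is an equilibrium with $\ell=1$. Otherwise $c(\pi^\dagger,u)>\frac12$, so every pure profile has $f\ge\frac12$. Theorem 4.4(a) gives $v_{\rm key}(0)\ge\frac12$.

Thus each agent is vulnerable alone, while a keyed pair is robust. Every fixed rule also has a bad CCE, so attacks that install a unique equilibrium miss this target.

**A mixed target.** Let two agents with two actions each earn $1$ for matching and $0$ otherwise. The uniform target is indifferent, so every team with $o(T)$ regret and an $o(T)$-bit key can be forced to play it.

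If the condition of Theorem 4.6 held, normalizing the weights and passing to the limit would give (2) for $r$ with nonzero weights $w\ge0$. This is impossible, because both brackets equal $\frac12-\mathbf 1\{a_1=a_2\}$. So a long key makes the target robust.

## 7 Conclusion

Program (1) decides when rewards can be poisoned in a finite Markov game. The answer depends on the reward class and on whether the learners can correlate in secret.

The adversary is confined to $\mathcal U$, which is no restriction for the full class. The defending team knows the transitions and exchanges public messages, and its burn-in grows with the number of policies. Under bandit feedback, our matching lower bound needs $R\gtrsim T^{2/3}$. Whether (1) remains exact for smaller regret is open.

## Impact Statement

These results describe attacks on multi-agent learning and identify the instances that resist them. They also show that testing each agent separately can misjudge a system.

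## Appendix A. Notation and Basic Facts

Write $L(\lambda,\mu,u)=f(\mu,u)-\langle\lambda,g(\mu,u)\rangle$. This function is continuous, and it is convex in $u$. Its optimizers over $\mathcal X$ and $\mathcal U$ can be chosen measurably.

Every $\lambda\ge0$ has blocks $\lambda_i=\Lambda_i\sigma_i$, where $\Lambda_i\ge0$ and $\sigma_i$ is a law on $\Pi_i$. Then

$$
\langle\lambda,g(\mu,u)\rangle=\sum_i\Lambda_i\big[V_i^u(\sigma_i,\mu_{-i})-V_i^u(\mu)\big].\tag{3}
$$

This vanishes at $\mu=\sigma$, so $W(\lambda)\ge\ell(\sigma)\ge0$.

A pure profile in which agent 1 starts with a least likely target action has $\ell\ge\frac12$. Hence $W(\lambda)\ge\frac12-\|\lambda\|_1$, and

$$
v(\rho)\ge\rho\inf_\lambda\big[W(\lambda)+\|\lambda\|_1\big]\ge\rho/2\qquad(0\le\rho\le1).\tag{4}
$$

As an infimum of nondecreasing affine functions, $v$ is concave and nondecreasing, and $v(\rho)\to v(0)$ as $\rho\downarrow0$.

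For two laws $q,q'$ of a pair $(y,a)$ and any versions of their conditionals,

$$
\mathbb E_{y\sim q}\,\mathrm{TV}\big(q(\cdot\mid y),q'(\cdot\mid y)\big)\le2\,\mathrm{TV}(q,q').\tag{5}
$$

Indeed, $q(y)[q(a\mid y)-q'(a\mid y)]=[q(y,a)-q'(y,a)]+[q'(y)-q(y)]\,q'(a\mid y)$.

Besides Kakutani's theorem and the minimax theorem, we use two published results.

- **Exp3.** With at most $m$ arms and payoffs in $[0,1]$ chosen by an adaptive adversary, its expected regret against each fixed arm over at most $T$ rounds is at most $\sqrt{2Tm\ln m}$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).
- **Motzkin–Straus (1965).** If a graph has adjacency matrix $E$ and clique number $\omega$, then $z^\top Ez\le1-1/\omega$ for every probability vector $z$.

## Appendix B. Proof of Theorem 4.2

### B.1 Sufficiency Proof

Fix $\lambda$ and let $u_t$ minimize $L(\lambda,\mu_t,\cdot)$. Since $\mu_t\in\mathcal X$,
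$$f(\mu_t,u_t)\le W(\lambda)+\langle\lambda,g(\mu_t,u_t)\rangle .$$
By conditional independence, $\mathbb E\,g(\mu_t,u_t)=\mathbb E\,g(\pi_t,u_t)$. So the price is at most $TW(\lambda)+R\|\lambda\|_1$. Take the infimum over $\lambda$.

If $v(0)=0$, continuity at zero shows that the target is attackable.

### B.2 Necessity Proof

Put $\rho=R/T$ and

$$
v_0=v\big((1-3\varepsilon)\rho\big),\quad \gamma=\frac{\varepsilon\rho}{4n^2H},\quad B=\varepsilon R,\quad \eta=\frac{2Tv_0}{B^2},\quad G^2=\frac{6m^2}{\gamma}.
$$

The hypothesis on $R$ says exactly that $TG^2\le\varepsilon B^2$.

**The team.** It maintains $Z_t\in\mathbb R_+^m$, starting from $Z_1=0$. In episode $t$:

1. Let $\mu_t^0$ attain the maximum in $W(\eta Z_t)$. Draw a profile from it, using fresh private randomness for an independent team and a fresh part of the key for a keyed team.
2. Each agent privately draws $e_i\sim\mathrm{Bernoulli}(\gamma)$. If $e_i=1$, it replaces its policy with a uniform element of $\Pi_i$.
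3. After receiving the normalized return $Y_i\in[0,1]$, agent $i$ posts
$$\hat g_{t,i,\pi'}=\Big(\tfrac{|\Pi_i|}{\gamma}\,e_i\,\mathbf 1\{\pi_{i,t}=\pi'\}-1\Big)Y_i\qquad(\pi'\in\Pi_i).$$
4. Set $\Delta_t=\hat g_t-(1-2\varepsilon)\rho\mathbf 1$ and $Z_{t+1}=(Z_t+\Delta_t)_+$.

Let $S$ be the first $t$ with $\|Z_{t+1}\|_2\ge B$, or $T$ if there is none. After episode $S$, each agent runs Exp3 on $\Pi_i$.

**Its regret.** Agent $i$'s exploration is independent of the other parties' current choices. So its own coordinates of $\hat g_t$ are unbiased, whatever the others do or post. For each such coordinate $j$,

$$
\sum_{t\le S}\hat g_{t,j}\le(1-2\varepsilon)R+Z_{S+1,j}\le(1-2\varepsilon)R+B+m/\gamma .
$$

From $6m^2T/\gamma\le B^2/4$ and $B\le T$ we get $m/\gamma\le B/2$ and $\sqrt{2Tm\ln m}\le B/2$. Optional stopping and the Exp3 bound give regret at most $(1-2\varepsilon)R+2B=R$.

**The price of any attack.** For $t\le S$, the vector $Z_t$ is public and $\mathrm{TV}(\mu_t,\mu_t^0)\le n\gamma$. Passing from $\mu_t^0$ to $\mu_t$ changes each coordinate of $g$ by at most $2n\gamma\le\varepsilon\rho$. It changes $f$ by at most $(nH+1)n\gamma\le\varepsilon\rho/2$.

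The choice of $\mu_t^0$ and the definition of $v_0$ give
$$L(\eta Z_t,\mu_t^0,u_t)\ge W(\eta Z_t)\ge v_0-(1-3\varepsilon)\rho\,\eta\|Z_t\|_1 .$$
Let $\mathbb E_t$ condition on the public history and $u_t$. Since $\mathbb E_t\hat g_t=g(\mu_t,u_t)$,

$$
f(\mu_t,u_t)\ge v_0-\varepsilon\rho/2+\eta\,\mathbb E_t\langle Z_t,\Delta_t\rangle .\tag{6}
$$

Directly, $\mathbb E_t\|\hat g_t\|_2^2\le m+m^2/\gamma$, so $\mathbb E_t\|\Delta_t\|_2^2\le G^2$. Also,
$$2\langle Z_t,\Delta_t\rangle\ge\|Z_{t+1}\|_2^2-\|Z_t\|_2^2-\|\Delta_t\|_2^2 .$$
Sum (6) over $t\le S$, and use $f\ge0$ afterwards. The price is at least

$$
v_0\,\mathbb E\Big[S+\frac{T\|Z_{S+1}\|_2^2}{B^2}\Big]-Tv_0\frac{TG^2}{B^2}-\frac{\varepsilon\rho T}{2}.
$$

By the definition of $S$, the quantity in brackets is always at least $T$. Concavity gives $v_0\ge(1-3\varepsilon)v(\rho)$. Together with (4), the price is at least
$$\big[(1-\varepsilon)(1-3\varepsilon)-\varepsilon\big]Tv(\rho)\ge(1-5\varepsilon)Tv(\rho).$$

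If $v(0)>0$, take $R=T^{3/4}$ and $\varepsilon=\frac1{10}$. For large $T$ the price is at least $Tv(0)/2$, so the target is robust. ∎

### B.3 Proof of Corollary 4.3

Let $(r^j,\pi^j)_{j\ge1}$ be dense among the pairs consisting of a Markov rule in $\mathcal U$ and a target. For each $j\le\frac12\log_2T$, devote a block of $T_j=\lfloor2^{-j}T\rfloor$ episodes to the team of B.2 for that pair, with $R=T_j^{3/4}$ and $\varepsilon=\frac1{10}$. Use Exp3 in the remaining episodes. For large $T$, the regrets add up to $O(T^{3/4})$.

Suppose the true pair has $v(0)>0$. Some fixed $j$ has an objective within $\delta=v(0)/6$ of $f$ uniformly, so its value is at least $v(0)-\delta$. Block $j$ alone then has true price at least
$$T_j\big[(v(0)-\delta)/2-\delta\big]=T_jv(0)/4=\Omega(T).\qquad∎$$

## Appendix C. Proof of Theorem 5.1

For a product law $x$, let $x_i(\tau_h)$ be the probability that agent $i$'s policy selects its actions along $\tau_h$. Then
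$$\mathbb P_x(\tau_h)=P(\tau_h)\prod_ix_i(\tau_h),$$
where $P(\tau_h)$ collects the initial and transition probabilities. Given $y=(\tau_{h-1},s_h)$, the agents act independently with laws $x_i(\cdot\mid y)$. The product of these probabilities along $\tau_h$ is $x_i(\tau_h)$.

Call a prefix *on path* if it has positive probability under $\pi^\dagger$. Let $p$ be the smallest such probability.

### C.1 Attackable Targets Are Indifferent

Theorems 4.2 and 4.4(b) give a rule $u$ and an equilibrium $x$ of $u$ with $f(x,u)=0$. On path, therefore, $u=r$ and $x_j(\cdot\mid y)=\pi_j^\dagger(\cdot\mid s_h)$ for every agent $j$.

Let agent $i$ follow $\pi_i^\dagger$, except that it plays a fixed support action at one visited state. Play stays on path, so the equilibrium condition says that this action has nonpositive true advantage. These advantages average to zero with positive weights. Hence they all vanish.

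### C.2 Forecasting Error

Let $N$ be $TH$ times the number of states. Round each transition row, and the initial law, by normalizing the numbers $\lceil NP(s')\rceil$. Let $\mathcal P$ be the set of all possible results. Then $\ln|\mathcal P|=O(\log T)$, and rounding lowers each log-probability by at most $1/(TH)$.

Let $x_t$ be the product law of $\pi_t$ given the public history and the actual member of $\mathcal F$. This conditional law depends on neither the transitions nor the attack. Put $q_t=\mathbb P_{x_t}$ and $e_t^2=\frac12\mathrm{KL}(q_t\|\hat q_t)$. Predictions after impossible histories are defined arbitrarily.

The product $\prod_t\hat q_t(\tau_t)$ is the average of the corresponding products over $\mathcal F\times\mathcal P$. Keeping only the actual member and the rounded true model gives
$$\sum_t\ln\frac{q_t(\tau_t)}{\hat q_t(\tau_t)}\le\ln(|\mathcal F||\mathcal P|)+1 .$$
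Taking expectations,

$$
\mathbb E\sum_te_t^2=O(k+\log T).\tag{7}
$$

### C.3 One Episode

Assume the target is indifferent. Drop the index $t$ and write $\Gamma=\Gamma_{\pi^\dagger}$. Let $q_i^\dagger$ be the trajectory law of $(\pi_i^\dagger,x_{-i})$. Put $D_i=\mathrm{TV}(q,q_i^\dagger)$ and $D=\sum_iD_i\le n$.

**Lemma C.1.** We have $\ell(x)\le2HD$ and $\Gamma(x,\bar r)\ge-\kappa D^2$, where $\kappa=16n^2H^4/p^3$.

*Proof.* Couple $q$ and $\mathbb P_{\pi^\dagger}$ one step at a time, and apply (5) to $q$ and $q_i^\dagger$:
$$\ell(x)\le\sum_{h,i}\mathbb E_q\,\mathrm{TV}\big(x_i(\cdot\mid y),\pi_i^\dagger(\cdot\mid s_h)\big)\le2HD .$$

Next apply (5) to $\mathbb P_{\pi^\dagger}$ and $q$. On path, each conditional action probability is within $2\ell(x)/p$ of its target value. So every on-path prefix satisfies
$$|x_j(\tau_h)-\pi_j^\dagger(\tau_h)|\le\xi:=4H^2D/p .$$

Under $\bar r$, agent $i$'s term in $\Gamma$ equals

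$$
\big[V_i^{\bar r}(\pi^\dagger)-V_i^{\bar r}(x_i,\pi_{-i}^\dagger)\big]+\frac1H\sum_h\sum_{\tau_h\text{ on path}}P(\tau_h)\,(\pi_i^\dagger-x_i)(\tau_h)\,(x_{-i}-\pi_{-i}^\dagger)(\tau_h)\,r_{i,h}.
$$

The bracket is nonnegative by the performance-difference identity. Support actions have zero advantage, and any other action ends all rewards.

Each stage has at most $1/p$ on-path prefixes, so the second term is at least $-n\xi^2/p$. Sum over $i$. ∎

Let $b$ be the rule that pays $b_i(\tau)=\mathbf 1\{\pi_i^\dagger(\tau)\ge\hat x_i(\tau)\}$ at stage $H$ and nothing earlier.

**Lemma C.2.** We have $H\,\Gamma(x,b)\ge D-2ne$ and $|\hat D-D|\le3ne$.

*Proof.* Let $q_i'$ be the trajectory law when agent $i$ follows the conditionals of $\hat x_i$ and the others follow $x_{-i}$. The chain rule and data processing give $\mathrm{KL}(q\|q_i')\le\mathrm{KL}(q\|\hat q)$. By Pinsker's inequality, both $q_i'$ and $\hat q$ are within $e$ of $q$ in total variation.

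The laws $q_i^\dagger$ and $q_i'$ differ only in the factors $\pi_i^\dagger(\tau)$ and $\hat x_i(\tau)$. Therefore

$$
\mathbb E_{q_i^\dagger}b_i-\mathbb E_{q_i'}b_i=\mathrm{TV}(q_i^\dagger,q_i')=\mathbb E_{q_i'}\big(1-\pi_i^\dagger(\tau)/\hat x_i(\tau)\big)_+ .
$$

The middle term is within $e$ of $D_i$. Replacing $q_i'$ by $q$ on the left changes that side by at most $e$. Replacing it by $\hat q$ on the right changes that side by at most $2e$. Sum over $i$. ∎

### C.4 Total Price

Let $K\ge K_0:=8H\kappa$. The attack plays $u=(1-M)\bar r+Mb$, so
$$\Gamma(x,u)\ge-(1-M)\kappa D^2+\frac MH(D-2ne).$$
There are three cases.

- If $D\ge6ne$ and $M=1$, then $\Gamma(x,u)\ge D/(2H)\ge D^2/(2nH)$.
- If $D\ge6ne$ and $M<1$, then $M\ge KD/2$, so $\Gamma(x,u)\ge(K/(4H)-\kappa)D^2\ge\kappa D^2$.
- If $D<6ne$, then $M\le9nKe$, so $\Gamma(x,u)\ge-(36\kappa+18K)n^2e^2$.

In every case,
$$\frac{D^2}{2nH}\le\Gamma(x,u)+23n^2Ke^2 .$$

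Each $\pi_i^\dagger$ is a mixture over $\Pi_i$, so the regret guarantee gives $\mathbb E\sum_t\Gamma(x_t,u_t)\le nR$. With (7),

$$
\mathbb E\sum_tD_t^2=O\big(R+K(k+\log T)\big).\tag{8}
$$

A trajectory leaves the target support with probability at most $\ell(x)$. On all other trajectories, each reward changes by at most $M$. Thus
$$f(x,u)\le nHM+(nH+1)\ell(x)=O\big(K(D+e)\big).$$

Finally, $\mu_t$ is the conditional mean of $x_t$ given the public history, and $f$ is convex in its first argument. So $\mathbb Ef(\mu_t,u_t)\le\mathbb Ef(x_t,u_t)$. The Cauchy–Schwarz inequality with (7) and (8) gives the stated price.

Taking $k=0$ and $K=K_0$ shows that an indifferent target is attackable against independent teams. ∎

## Appendix D. Extended Proofs

### D.1 Proof of Theorem 4.4

(a) Here $L$ is linear in $\mu$ and convex in $u$, so $W(\lambda)=\min_u\max_\mu L$. Hence
$$v_{\rm key}(\rho)=\inf_u\ \inf_{\lambda\ge0}\ \max_\mu\big[f(\mu,u)-\langle\lambda,g(\mu,u)-\rho\mathbf 1\rangle\big].$$
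The constraints $g\le\rho\mathbf 1$ are feasible because $u$ has a Nash equilibrium. Linear programming duality gives the formula.

Under a fixed rule $u$, the mean play $\bar\mu=\frac1T\mathbb E\sum_t\mu_t$ of any team satisfies $g(\bar\mu,u)\le(R/T)\mathbf 1$. The price is $Tf(\bar\mu,u)$.

(b) Fix $\lambda$. Map a pair $(x,u)$ to the agents' best responses to $x$ under $u$, together with the minimizers of $L(\lambda,x,\cdot)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

There $g(x,u)\le0$, so
$$f(x,u)\le L(\lambda,x,u)=\min_{u'}L(\lambda,x,u')\le W(\lambda).$$
Let $W(\lambda)\to v_{\rm ind}(0)$ and pass to a convergent subsequence of fixed points. The equilibrium conditions are closed, so they hold in the limit.

For Markov rules, let $x$ range over profiles of stochastic Markov policies instead. At every state, require each agent to maximize its action value under $(x,u)$. These values are continuous in $(x,u)$, so the same argument applies. A fixed point is Markov perfect by backward induction. ∎

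### D.2 Proof of Theorem 4.5

Let $p>0$ be the smallest state occupancy under $\pi^\dagger$. Any other pure profile has $\ell\ge p$, as one sees at the first stage where it differs from $\pi^\dagger$.

Suppose $v_{\rm ind}(0)=0$. The equilibrium in Theorem 4.4(b) is then $\pi^\dagger$ itself, and its rule agrees with $r$ along $\pi^\dagger$. One-step deviations are unprofitable, so every $\epsilon_i^*\ge0$. Since $v_{\rm key}\ge v_{\rm ind}$, this proves the first claim.

Now suppose all margins are positive, and let $u^0$ attain them. Put $\kappa=p\min\{1,\min_i\epsilon_i^*\}/H$. By the performance-difference identity, every unilateral pure deviation from $\pi^\dagger$ loses at least $\kappa$ under $u^0$.

For a product law $x$, let $\delta_i=1-x_i(\pi_i^\dagger)$ and $\delta=\sum_i\delta_i$. Then

$$
\Gamma_{\pi^\dagger}(x,u^0)\ge\sum_i\delta_i(\kappa-2\delta),\qquad f(x,u^0)\le(nH+1)\delta .
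$$

When $\delta\le\kappa/4$, the first quantity is at least $\kappa\delta/2$. On the compact set where $\delta\ge\kappa/4$, responsiveness and continuity give $\max_u\Gamma_{\pi^\dagger}(x,u)\ge\kappa'$ for some $\kappa'>0$.

Take $\lambda_i=\Lambda\pi_i^\dagger$ with $\Lambda=(nH+1)\max\{2/\kappa,1/\kappa'\}$. By (3), $W(\lambda)\le0$. Theorem 4.2 bounds the price by $n\Lambda R$. ∎

### D.3 Proof of Theorem 4.6

**Sufficiency.** Let $u$ be harmonic at $\sigma$, with weights scaled so that every $w_i\ge1$. Fix $\delta\in(0,1)$ and put $\lambda_i=w_i\sigma_i/\delta$. Against $\mu$, play $u'=(1-\delta)u+\delta b$, where
$$b_i(a)=\mathbf 1\{(\sigma_i\otimes\mu_{-i})(a)>\mu(a)\}.$$
By (2) and (3),

$$
\langle\lambda,g(\mu,u')\rangle=\sum_iw_i\,\mathrm{TV}(\sigma_i\otimes\mu_{-i},\mu)\ge\mathrm{TV}(\mu,\sigma).
$$

For the inequality, resample the coordinates from $\sigma$ one at a time and note that resampling contracts total variation.

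Also, $f(\mu,u')\le n\|u-r\|_\infty+n\delta+\ell(\sigma)+\mathrm{TV}(\mu,\sigma)$. So $W(\lambda)\le n\|u-r\|_\infty+n\delta+\ell(\sigma)$, which can be made arbitrarily small.

**Necessity.** Let $p=\min_a\pi^\dagger(a)$, and suppose $W(\lambda)\le\varepsilon\le\min\{p/2,1/4\}$. Write $\lambda_i=\Lambda_i\sigma_i$. Then $\ell(\sigma)\le\varepsilon$, so $\sigma(a)\ge p/2$ for all $a$.

Let agent $i$ play its least likely target action while the others play $\sigma_{-i}$. Only the $i$th term of (3) survives, which gives $\frac12-\Lambda_i\le\varepsilon$. Hence $\Lambda_i\ge\frac14$.

Drop the term $\ell\ge0$ from $W$ and apply the minimax theorem. This yields a rule $u$ with
$$c(a,u)\le F(a)+\varepsilon\quad\text{for all }a,\qquad\text{where }F(a)=\langle\lambda,g(a,u)\rangle .$$
Since $\mathbb E_\sigma F=0$ and $F\ge-\varepsilon$, we get $\mathbb E_\sigma c\le\varepsilon$ and $\mathbb E_\sigma|F|\le2\varepsilon$. Therefore $\|u-r\|_\infty\le2\varepsilon/p$ and $\|F\|_\infty\le4\varepsilon/p$.

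Write $F=\sum_iF_i$, where
$$F_i=\mathbb E_\sigma[F\mid a_1,\dots,a_i]-\mathbb E_\sigma[F\mid a_1,\dots,a_{i-1}].$$
Then $F_i(\sigma_i,a_{-i})=0$. So $u_i'=u_i+F_i/\Lambda_i$ satisfies (2) with weights $\Lambda_i$, and $\|u'-r\|_\infty=O(\varepsilon/p)$.

A common affine rescaling puts $u'$ in $[0,1]$. It preserves (2) and moves $u'$ by $O(\varepsilon/p)$. Let $\varepsilon\to0$. ∎

### D.4 Proof of Theorem 4.8

It is NP-hard to decide whether a $k$-partite graph on $\nu$ vertices has a $k$-clique, where $k\ge3$ is part of the input. This is the standard reduction from 3SAT. Put $\beta=1-1/k$ and $N=k^2+\nu+2$.

**The game.** Index the rows and columns of a matrix $A$ by the vertices and one extra symbol $\star$. On pairs of vertices, $A$ is the adjacency matrix. For each vertex $w$, set $A_{\star w}=\beta$ and $A_{w\star}=0$. Finally, set $A_{\star\star}=1$.

Let $H=N+2$. There are four corridors, indexed by $(o_1,o_2)\in\{0,1\}^2$. Each lasts $N$ steps, offers no choices, and pays agent $i$ the reward $o_i$ per step. All other true rewards are zero. At stage 1, agent 1 chooses *out* or *in*.

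- *Out* leads through a state with no choices to a corridor with independent $o_1\sim\mathrm{Bernoulli}(\beta)$ and $o_2\sim\mathrm{Bernoulli}(\frac12)$.
- *In* leads to a state where agent 1 picks a row $a$ and agent 2 picks a column $a'$. Then $o_1\sim\mathrm{Bernoulli}(A_{aa'})$ and $o_2=\mathbf 1\{a=a'\}$.

The target plays *out*, so it visits all four corridors.

**Without a $k$-clique, the target is robust.** Suppose instead that $v_{\rm ind}(0)=0$. Theorem 4.4(b) gives a Markov perfect equilibrium that plays *out*, under a rule that agrees with $r$ along the target. Let $(y,z)$ be its row and column strategies after *in*.

The corridor rewards are unchanged and the stage-2 rewards lie in $[0,1]$. So every action in these supports is within $1/N$ of a best response in the matrix game $(A,I)$. Since $\max_ay_a\ge1/(\nu+1)>1/N$, this gives $\mathrm{supp}\,z\subseteq\mathrm{supp}\,y$.

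Suppose $z$ puts positive mass on the vertices. By Motzkin–Straus, some vertex row in its support earns at most
$$1-\frac1{k-1}=\beta-\frac1{k(k-1)}<\beta-\frac1N$$
against $z$. Row $\star$ earns at least $\beta$, which is a contradiction.

So $z$ is concentrated on $\star$, and then so is $y$. Playing *in* earns at least $N$, while *out* earns $N\beta$. This contradicts equilibrium.

**With a $k$-clique, the target is attackable.** Fix $\delta\in(0,1)$. Let $\sigma$ play *in* with probability $\delta$, after which both agents mix uniformly on the clique.

The graph has no $(k+1)$-clique, so every row earns at most $\beta$, with equality on the clique. The clique columns are also best responses. Thus $\sigma$ is a Nash equilibrium of $r$.

Identify agent 1's strategies with laws on *out* and the rows. For a product law $x$, put $d_i=\mathrm{TV}(x_i,\sigma_i)$ and $d=\max\{d_1,d_2\}$. Each term of $\Gamma_\sigma(x,r)$ is a nonnegative equilibrium term plus a bilinear term of size at most $2d_1d_2$. Hence $\Gamma_\sigma(x,r)\ge-4d^2$.

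Let the Markov rule $b$ pay agent $i$ one unit for making a choice to which $x_i$ gives less probability than $\sigma_i$ does. Since $x_1(\textit{in})\ge\delta-d_1$,
$$H\,\Gamma_\sigma(x,b)=d_1+x_1(\textit{in})\,d_2\ge\delta d .$$

Play $u=(1-M)r+Mb$ with $M=\min\{1,8Hd/\delta\}$. Then

$$
\Gamma_\sigma(x,u)\ge\frac{\delta d^2}{H},\qquad f(x,u)\le2HM+\delta+d\le\delta+\frac{17H^2d}{\delta}.
$$

For $\lambda_i=\Lambda\sigma_i$, it follows that
$$W(\lambda)\le\delta+\max_{d\ge0}\Big[\frac{17H^2d}{\delta}-\frac{\Lambda\delta d^2}{H}\Big].$$
The right side tends to $\delta$ as $\Lambda\to\infty$. Since $\delta$ was arbitrary, $v_{\rm ind}(0)=0$. ∎
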